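# A sharp bound on mean amplification in large random superpositions of normal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear network with normal connectivity can amplify noise only by slowing down. If its eigenvalues have real parts at most $R'<1$, the relative gain in mean variance is at most $R'/(1-R')$. Sums of normal matrices are in general nonnormal, and deterministic sums obey no such bound. Here we ask what happens when normal connectivity patterns are superposed *at random*. We work in the large-network limit, where the patterns are freely independent and have bounded norm. We prove that the normal bound survives with the same constant, frequency by frequency, for any finite number of patterns of any strength. Patterns with independent, identically distributed weights may be included. The proof is a maximum principle for the gain that the network applies to its own activity. It also shows that the spectral abscissa is subadditive in this class. For finite networks with an arbitrarily weak Gaussian component, the bound holds asymptotically at every fixed time, and at stationarity if operator norms converge too. The class contains the large-size limits of the balanced networks of Hennequin, Vogels and Gerstner once their mean weights are removed, including those with reciprocal connections.

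## 1 Introduction

Sensory cortex shows large spontaneous fluctuations and yet follows its inputs quickly. Nonnormal connectivity is a leading explanation, because it can amplify activity without bringing any eigenvalue close to instability [1, 2]. One would therefore like to know which wiring rules deliver this benefit.

Consider $N$ linear neurons driven by independent white noise, with time measured in units of the neuronal time constant:
$$d\mathbf x=(W-1)\,\mathbf x\,dt+\sqrt2\,d\boldsymbol\xi .$$
Write $\varphi=\frac1N\mathrm{Tr}$ and $\|M\|_2^2=\varphi(M^\dagger M)$. If the network starts from rest, its mean variance at time $t$ is $1+A_t$, where
$$1+A_t(W)=2\int_0^t e^{-2s}\,\|e^{sW}\|_2^2\,ds . \tag{1}$$
The stationary value $A=A_\infty$ is the amplification of Hennequin, Vogels and Gerstner [1]. Slowing is measured by the spectral abscissa $R'(W)$, the largest real part in the spectrum. For normal $W$, $1+A$ is the average of $1/(1-\mathrm{Re}\,\lambda)$ over the eigenvalues. Hence
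$$A(W)\le \frac{R'}{1-R'} . \tag{2}$$
We call this the *normal bound*. A network that satisfies it amplifies no more than some normal network with the same slowest mode.

It was found in [1] that independent weights give little amplification at small $R'$. The remedy proposed there is to anticorrelate reciprocal weights. Its effect was assessed through $A(T)$, the amplification of the strictly triangular part $T$ of the Schur form. One can imagine many similar remedies, such as adding short directed loops, cliques or an antisymmetric component. Can any of them make the network itself violate Eq. 2?

Earlier work treats such ensembles one family at a time. Formulas or long-time asymptotics are available for reciprocal correlations [3, 4, 5], for a fixed matrix plus independent weights [6], and for cyclic motifs [7]. For general free sums, an expansion of Haagerup [8] allowed Lehner [9] to compute the $L^2$ norm of the resolvent and to locate the spectrum; see also [10, 11, 12]. We use this expansion as our starting point. To our knowledge, no inequality like Eq. 2 has been drawn from it.

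The elementary route to such an inequality replaces $R'$ by the top eigenvalue of $(W+W^\dagger)/2$. That number can be arbitrarily large at fixed $R'$, even for the ensembles just listed.

Here we prove that Eq. 2 holds for every large random superposition of bounded normal patterns, in the sense defined in the next section.

## 2 Random superpositions of normal connectivity patterns

As $N\to\infty$, matrices placed in independent random orientations become freely independent [13]. We therefore work first in a von Neumann algebra with a faithful normal tracial state $\varphi$. Eq. 1 and $R'$ keep their meaning there. "Free" always refers to the algebras generated by the operators and their adjoints.

We call a bounded operator a *layer* if it is normal or R-diagonal. An R-diagonal operator is one distributed as $uh$, with $u$ a Haar unitary free from $h\ge0$. The main example is the circular operator $c$, the limit of matrices with centred i.i.d. entries of variance $1/N$. For R-diagonal $a$ with $\rho=\|a\|_2$, the spectral radius is $\rho$, and $\varphi(a^ja^{\dagger k})=\delta_{jk}\rho^{2k}$ [10, 13].

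A *free superposition* is a finite sum $W=a_1+\dots+a_n$ of free layers. The layers need not be centred, weak or identically distributed.

Sparse motifs also fit this definition. Tile the neurons with disjoint copies of a fixed circulant matrix, such as a directed cycle or a clique, and relabel the neurons by a uniformly random permutation. Independent layers of this kind are asymptotically free. Indeed, a traceless polynomial in one layer and its adjoint has zero diagonal. An alternating product of such polynomials thus has non-zero diagonal entries only near short cycles of the neuron–motif incidence graph, and there are $o(N)$ of these.

For $z$ outside the spectrum, put
$$G(z)=(z-W)^{-1},\qquad g(z)=\varphi(G(z)),\qquad F(z)=\|G(z)\|_2^2 .$$
At frequency $\nu$, $g(1+i\nu)$ is the mean response of a neuron to its own input. The mean power spectrum is $2F(1+i\nu)$.

**Theorem 1.** *Let $W$ be a free superposition with spectral abscissa $R'$. Then*
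$$F(z)\le\frac{\mathrm{Re}\,g(z)}{\mathrm{Re}\,z-R'}\qquad\text{whenever }\mathrm{Re}\,z>R'. \tag{3}$$
*Consequently:*

*(a) If $R'<1$, then $A(W)\le R'/(1-R')$. Equality holds if and only if $W-R'$ is anti-Hermitian.*

*(b) If $z$ lies at distance $d>0$ from the convex hull of the spectrum, then $\|(z-W)^{-1}\|_2\le 1/d$.*

The constant in (a) cannot be improved by forbidding self-connections. Disjoint cliques of $m$ neurons, with all weights equal to $-R'<0$, have the eigenvalue $R'$ on a fraction $1-1/m$ of the modes. They approach the bound as $m\to\infty$.

The next two sections prove Theorem 1.

## 3 Separating the recurrent gain from the leak

Let $H=(W+W^\dagger)/2$. Since $G+G^\dagger=2G^\dagger(\mathrm{Re}\,z-H)G$, we have
$$\psi(z):=\frac{\varphi(G^\dagger HG)}{F}=\mathrm{Re}\,z-\frac{\mathrm{Re}\,g}{F}. \tag{4}$$
This is the recurrent gain, averaged over the activity that white noise evokes at leak $\mathrm{Re}\,z$ and frequency $\mathrm{Im}\,z$. Eq. 3 states that $\psi\le R'$.

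We need one more quantity,
$$\theta(z)=1-\frac{|g|^2}{F}.$$
If $W$ is not a scalar and $g\neq0$, then $0<\theta<1$. Eq. 4 can be rewritten as
$$\psi=\mathrm{Re}\,(z-1/g)+\theta\,\mathrm{Re}\,(1/g). \tag{5}$$

Both $\theta$ and $\psi$ add up when free operators are superposed. Subscripts will indicate the operator to which a quantity refers, and a *region* will mean an unbounded connected open subset of $\mathbb C$. For later use we allow inverses that are only square integrable.

**Lemma 1.** *Let $W=a+b$, with $a$ and $b$ bounded and free.*

*(i) Suppose that on a region $U$ the inverse $G(z)$ exists in $L^2(\varphi)$, is holomorphic in $z$, and has $g\ne0$. Then there are holomorphic functions $\omega_a,\omega_b$ on $U$, equal to $z+O(1)$ at infinity, such that*
$$G_a(\omega_a)=E_aG(z),\qquad G_b(\omega_b)=E_bG(z),\qquad \omega_a+\omega_b=z+1/g .$$
*Here $E_a$ and $E_b$ are the conditional expectations onto the algebras of $a$ and $b$. In particular $g_a(\omega_a)=g_b(\omega_b)=g(z)$. Moreover,*
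$$\theta(z)=\theta_a(\omega_a)+\theta_b(\omega_b),\qquad \psi(z)=\psi_a(\omega_a)+\psi_b(\omega_b). \tag{6}$$

*(ii) Conversely, let $\omega_a,\omega_b$ be numbers outside the spectra of $a$ and $b$ respectively. Suppose that $g_a(\omega_a)=g_b(\omega_b)=u\ne0$ and $\theta_a(\omega_a)+\theta_b(\omega_b)<1$. Then $\omega_a+\omega_b-1/u$ is outside the spectrum of $W$.*

This lemma is essentially the calculus of [8, 9, 10]. Appendix A proves it in the form we need.

Eq. 6 alone bounds $\psi$ by the sum of the largest gains of the layers, which is usually far above $R'$. The new ingredient is a differential inequality. Let $\partial=\partial/\partial z$ and
$$q(\theta)=\frac1\theta-\frac1{1-\theta}.$$

**Lemma 2.** *Let $W$ be a non-scalar free superposition. On any region that misses its spectrum and on which $g\ne0$,*
$$\partial\bar\partial\,(\psi\,\mathrm{Re}\,g)\ \ge\ |g|^2\,q(\theta)\,|\partial\psi|^2 . \tag{7}$$

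In Appendix B we derive Eq. 7 for one normal layer from the Cauchy–Schwarz inequality. We then show that, for this particular function $q$, it passes from two free operators to their sum. The right-hand side may be negative. What matters is that it vanishes with the gradient of $\psi$.

## 4 Amplification and slowing in superposed networks

We now prove Theorem 1. The scalar case is immediate, so assume that $W$ is not a scalar. Let $\Omega=\{\mathrm{Re}\,z>R'\}$.

The Brown measure $\mu_W$ is a probability measure on the spectrum, and $g(z)=\int(z-\lambda)^{-1}d\mu_W(\lambda)$ off the spectrum [14]. Hence $h=\mathrm{Re}\,g$ is positive and harmonic on $\Omega$, and Lemma 2 applies there. Expanding its left-hand side gives
$$\Delta\psi+\mathbf b\cdot\nabla\psi\ge0,\qquad \mathbf b=\frac{2\nabla h-|g|^2q(\theta)\nabla\psi}{h}.$$
The vector field $\mathbf b$ is continuous on $\Omega$. By Hopf's strong maximum principle, $\psi$ cannot attain its supremum in $\Omega$ unless it is constant.

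Because $h>0$, Eq. 4 gives $\psi(z)<\mathrm{Re}\,z$. So $\limsup\psi\le R'$ at every point of the boundary line. At infinity,
$$\psi\to\varphi(H)=\int\mathrm{Re}\,\lambda\,d\mu_W\le R'.$$
If $\sup\psi$ exceeded $R'$, it would therefore be attained in $\Omega$. Then $\psi$ would be a constant greater than $R'$, contradicting its boundary behaviour. This proves Eq. 3.

For (a), Parseval's identity and Eq. 3 give
$$1+A=\frac1\pi\int F(1+i\nu)\,d\nu\le\frac1{1-R'}\cdot\frac1\pi\int\mathrm{Re}\,g(1+i\nu)\,d\nu=\frac1{1-R'} .$$
The last step integrates a Poisson kernel against $\mu_W$. Equality forces $\psi=R'$ on the line $\mathrm{Re}\,z=1$, and hence on all of $\Omega$. For large real $z$,
$$\psi(z)=\varphi(H)+\frac2z\left[\varphi(H^2)-\varphi(H)^2\right]+O(z^{-2}),$$
so $H=R'$. Conversely, $H=R'$ gives $\psi\equiv R'$ and hence equality.

For (b), combine Eq. 3 with $\mathrm{Re}\,g\le\sqrt F$ to get $\sqrt F\le1/(\mathrm{Re}\,z-R')$. Apply this to $e^{i\gamma}W$, which is again a free superposition, and optimise over $\gamma$. ∎

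The theorem also limits the slowing that superposition can cause.

**Corollary.** *If $W_1$ and $W_2$ are free superpositions that are free from each other, then*
$$R'(W_1+W_2)\le R'(W_1)+R'(W_2).$$
*In particular, adding a free anti-Hermitian layer of any strength never increases the spectral abscissa of a free superposition.*

*Proof.* Shift both abscissas to zero. Each $g_k$ then maps the right half-plane into itself, with $zg_k(z)\to1$ at infinity. It is therefore the Cauchy transform of a probability measure on the imaginary axis.

Apply the subordination theorem for free convolution [15] to these two measures, after a rotation by a right angle. For each $z$ with $\mathrm{Re}\,z>0$, it provides $\omega_1,\omega_2$ in the right half-plane with
$$g_1(\omega_1)=g_2(\omega_2)=u,\qquad\omega_1+\omega_2=z+1/u.$$
By Eq. 3,
$$1-\theta_k(\omega_k)=\frac{|u|^2}{F_k(\omega_k)}\ge\frac{\mathrm{Re}\,\omega_k}{\mathrm{Re}\,(1/u)} .$$
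The two right-hand sides add up to more than 1. Thus $\theta_1+\theta_2<1$, and Lemma 1(ii) shows that $z$ is not in the spectrum of $W_1+W_2$. ∎

Freeness alone does not give this inequality. A Haar unitary plus a free non-zero nilpotent $2\times2$ matrix has abscissa greater than $1$ [11, Example 4.1].

## 5 Amplification in large finite networks

The eigenvalues of nonnormal matrices need not fill the spectrum of their limit. A long feedforward chain, for example, has only the eigenvalue zero, although its moments converge to those of a unitary. We exclude this fragile situation by measuring slowing in the presence of a weak independent component in the weights.

We say that $X_N\to X$ *in moments* if the normalised traces of all polynomials in $X_N,X_N^\dagger$ converge to those for $X$. The convergence is *strong* if the operator norms of these polynomials converge as well.

**Theorem 2.** *Let $X_N$ be random matrices that almost surely have bounded norms and converge in moments to a free superposition. Fix any $\delta>0$ and let $W_N=X_N+\delta Z_N$. Here $Z_N$ is independent of $X_N$ and has i.i.d. standard real or complex Gaussian entries scaled to variance $1/N$. Put $r=\liminf_N R'(W_N)$. Almost surely, if $r<1$, then for every finite $t$,*
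$$\lim_{N\to\infty}A_t(W_N)\le\frac r{1-r},\qquad \lim_{N\to\infty}A_t(X_N)\le\frac r{1-r}.$$
*For either sequence, strong convergence gives the same bound on the stationary amplification.*

The proof is in Appendix C. Strong convergence holds, for instance, when strongly convergent layers are conjugated by independent Haar unitary matrices and $Z_N$ is complex [16].

## 6 Balanced networks with reciprocal connections

We return to the ensembles of [1], at fixed connection density $p$. We remove the mean weights, as in Eq. 11 of that paper. This eliminates the strong rank-one link onto the uniform ("DC") mode.

With independent connections, the centred matrix is an i.i.d. matrix times a diagonal one. Its limit is R-diagonal for any proportion of excitatory neurons, so it is a single layer.

In the reciprocal model of [1, Section 7], half of the neurons are excitatory and each weight has variance $R^2/N$. Take $p<1/2$, and let $\kappa\in[0,1]$ be the degree of antisymmetry. The correlation coefficient of $w_{ij}$ and $w_{ji}$ is $-\kappa p/(1-p)$ within a cell type and $-\kappa$ across types. For every neuron, its average over partners tends to
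$$\eta=-\frac{\kappa}{2(1-p)} .$$
In the moment expansion, only trees with each edge traversed twice survive. Summing successively over their leaves replaces each correlation by $\eta$. The limit is therefore the elliptic operator
$$W=R\sqrt{\tfrac{1+\eta}2}\;s_1+iR\sqrt{\tfrac{1-\eta}2}\;s_2 ,$$
with $s_1,s_2$ free standard semicircular operators. This is a superposition of two normal layers, and $R'=R(1+\eta)$ [11]. It obeys Eq. 2 whenever $R'<1$, for all these $\kappa$ and $p$.

The Schur triangle behaves very differently. Consider the complex Gaussian ensemble with the same limit, whose density is proportional to
$$\exp\left[-\frac{N}{R^2(1-\eta^2)}\left(\mathrm{Tr}\,WW^\dagger-\eta\,\mathrm{Re}\,\mathrm{Tr}\,W^2\right)\right].$$
Both $\mathrm{Tr}\,W^2$ and the Jacobian of the Schur decomposition depend only on the eigenvalues. The entries of $T$ are thus independent Gaussians [17], of variance $\alpha^2/N$ with
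$$\alpha^2=R^2(1-\eta^2)=R'^2\,\frac{1-\eta}{1+\eta}.$$
Counting paths gives $\langle\varphi(T^jT^{\dagger k})\rangle=\delta_{jk}N^{-1}\binom N{k+1}(\alpha^2/N)^k$. Inserting this in Eq. 1 yields the function $A_0$ of [1]:
$$\langle A(T)\rangle\to A_0(\alpha^2)=\sum_{k\ge1}\binom{2k}{k}\frac{(\alpha^2/4)^k}{(k+1)!}.$$

At $\kappa=1$ we have $\alpha^2=R'^2(3-2p)/(1-2p)$. For fixed $0<R'<1$, $A_0$ therefore diverges as $p\to1/2$, while $A(W)$ stays below $R'/(1-R')$. For $p=0.45$ and $R'=1/2$, we find $A_0\approx10$, whereas $A(W)<1$.

In this regime $A(T)$ cannot be read as a share of $A(W)$. Deleting the eigenvalues also deletes their imaginary parts, which had kept the Schur modes out of resonance with each other.

## 7 Example of network structure that exceeds the bound

Let the network consist of disjoint excitatory–inhibitory pairs, each with connectivity
$$\begin{pmatrix}0&-w_I\\ w_E&0\end{pmatrix},\qquad w_E,w_I>0 .$$
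The spectrum is imaginary, so $R'=0$. A direct calculation gives
$$\|e^{tW}\|_2^2=1+\frac{(w_E-w_I)^2}{2w_Ew_I}\sin^2\!\left(t\sqrt{w_Ew_I}\right),\qquad A=\frac{(w_E-w_I)^2}{4(1+w_Ew_I)} .$$
The amplification can be arbitrarily large with no slowing.

This matrix is the sum of a symmetric layer and an antisymmetric layer that connect the *same* pairs of neurons. If the two layers are instead placed in free position, Theorem 1 applies. The violation of Eq. 2 is thus due to the alignment of the layers.

## 8 Discussion

Hennequin, Vogels and Gerstner concluded that fast amplification requires structure. Theorem 1 rules out a broad class of candidates. Reciprocal correlations, directed loops, cliques and antisymmetric components can all reshape the spectrum. As long as they enter as free normal or R-diagonal layers, however, they cannot beat the best normal network with the same slowest mode. To exceed Eq. 2 with bounded connectivity, a large network needs either an alignment between layers or a layer of another kind, such as the feedforward triangle $T$.

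The result has several limits.

- It concerns averages over neurons and isotropic inputs. Selected inputs can be amplified more: for R-diagonal operators, the operator norm of the resolvent typically grows like $d^{-3/2}$ [18], so Theorem 1(b) has no operator-norm version.
- It does not cover the DC link of a balanced network, whose norm grows like $\sqrt N$. That link remains a source of fast amplification [1, 2].
- For the Bernoulli ensembles of [1], we have established convergence in moments only. Our statements about them take $N\to\infty$ before $t\to\infty$.
- Eq. 3 bounds $\|e^{tW}\|_2^2$ after averaging against decaying exponentials. We do not know whether $\|e^{tW}\|_2\le e^{R't}$ holds at each time for every free superposition.

## Appendix A: Adding two free operators

We prove Lemma 1. Take $\omega_a,\omega_b$ outside the respective spectra, with $g_a(\omega_a)=g_b(\omega_b)=u\neq0$. Set
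$$z=\omega_a+\omega_b-1/u,\qquad y_a=G_a(\omega_a)/u-1,\qquad y_b=G_b(\omega_b)/u-1 .$$
The operators $y_a,y_b$ are centred and free. Their squared $L^2$ norms are $s_a=\theta_a/(1-\theta_a)$ and $s_b=\theta_b/(1-\theta_b)$. Since $\omega_a-a=u^{-1}(1+y_a)^{-1}$, and likewise for $b$, we obtain Haagerup's factorisation
$$z-W=u^{-1}(1+y_a)^{-1}(1-y_ay_b)(1+y_b)^{-1}. \tag{8}$$
The spectral radius of a product of two centred free operators is the product of their $L^2$ norms [10, Proposition 4.1]. The condition $\theta_a+\theta_b<1$ is equivalent to $s_as_b<1$, so Eq. 8 proves (ii).

For (i), first let $u$ be small, and let $\omega_a,\omega_b=1/u+O(1)$ be the large solutions of $g_a=g_b=u$. The resulting $z$ cover a neighbourhood of infinity, and $y_a,y_b$ are $O(u)$ in norm.

Inverting Eq. 8 shows that $G(z)/u$ is the sum of all alternating words in $y_a,y_b$, including the empty word. By freeness, these words are mutually orthogonal. Every word that contains $y_b$ is also orthogonal to the algebra of $a$. Hence
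$$g(z)=u,\qquad E_aG(z)=G_a(\omega_a),\qquad F=|u|^2\,\frac{(1+s_a)(1+s_b)}{1-s_as_b},$$
and symmetrically for $b$. The last identity is equivalent to $\theta=\theta_a+\theta_b$.

Now define, on all of $U$,
$$\omega_a=\frac{1+\varphi(aG)}{g},\qquad\omega_b=\frac{1+\varphi(bG)}{g}.$$
These functions are holomorphic, sum to $z+1/g$, and agree with the previous ones for large $z$. The identities $(\omega_a-a)E_aG=(E_aG)(\omega_a-a)=1$ extend to $U$ by analytic continuation, as do those for $b$.

The functions $F$, $\|E_aG\|_2^2$, $\|E_bG\|_2^2$ and $|g|^2$ are positive and real-analytic on $U$. So the additivity of $\theta$ extends to $U$ as well. Finally, $z-1/g=(\omega_a-1/g)+(\omega_b-1/g)$, and Eq. 5 gives the additivity of $\psi$. ∎

## Appendix B: The differential inequality for the gain

We prove Lemma 2. Adding a scalar $\lambda$ to $W$ translates $z$ and adds $\mathrm{Re}\,\lambda$ to $\psi$. Because $\mathrm{Re}\,g$ is harmonic, neither side of Eq. 7 changes. We may therefore discard scalar layers. Variances of free operators add, so the remaining partial sums are non-scalar. We proceed by induction on the number of layers.

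**One normal layer.** Let $\mu$ be its spectral measure, and fix $z_0$. After a real translation we may assume $\psi(z_0)=0$. Write $x=\mathrm{Re}\,z$, $\ell=\mathrm{Re}\,\lambda$ and $k=1/(z-\lambda)$, and put
$$m=\psi F=\int\ell\,|k|^2d\mu .$$
Then $\mathrm{Re}\,g=xF-m$, so
$$\psi\,\mathrm{Re}\,g=xm-m^2/F .$$
Using $\partial|k|^2=-k|k|^2$ and $\mathrm{Re}\,k=(x-\ell)|k|^2$, we find
$$\partial\bar\partial\,(x|k|^2)=x|k|^4-|k|^2\,\mathrm{Re}\,k=\ell\,|k|^4 .$$
At $z_0$, where $m=0$, it follows that
$$\partial\bar\partial(\psi\,\mathrm{Re}\,g)=\int\ell^2|k|^4d\mu-\frac{2|\partial m|^2}{F}. \tag{9}$$
Again because $m=0$ at $z_0$, we can write $\partial m=-\int\ell|k|^2(k-g)\,d\mu$ there. Since $\int|k-g|^2d\mu=\theta F$, the Cauchy–Schwarz inequality gives
$$|\partial m|^2\le\theta F\int\ell^2|k|^4d\mu .$$
Insert this in Eq. 9, and use $\partial m=F\,\partial\psi$ at $z_0$ together with $F=|g|^2/(1-\theta)$:
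$$\partial\bar\partial(\psi\,\mathrm{Re}\,g)\ge F\left(\frac1\theta-2\right)|\partial\psi|^2=|g|^2q(\theta)\,|\partial\psi|^2 .$$

**One R-diagonal layer.** For $|z|>\rho$ we have $g=1/z$ and $F=1/(|z|^2-\rho^2)$. Since $F$ diverges on the circle $|z|=\rho$, the region lies outside that circle. There $\theta=\rho^2|g|^2$ and $\psi=\rho^2\,\mathrm{Re}\,g$, so
$$\partial\bar\partial(\psi\,\mathrm{Re}\,g)=\frac{2|\partial\psi|^2}{\rho^2}=|g|^2\,\frac2\theta\,|\partial\psi|^2\ge|g|^2q(\theta)\,|\partial\psi|^2 .$$

**An inequality for $q$.** We claim that if $\theta_1,\theta_2>0$ and $\theta_1+\theta_2<1$, then for all complex $d_1,d_2$,
$$q(\theta_1)|d_1|^2+q(\theta_2)|d_2|^2\ge q(\theta_1+\theta_2)\,|d_1+d_2|^2 . \tag{10}$$
Put $\theta_3=1-\theta_1-\theta_2$ and $q_j=q(\theta_j)$, so that $q(\theta_1+\theta_2)=-q_3$. The difference of the two sides is the Hermitian form with matrix
$$\begin{pmatrix}q_1+q_3&q_3\\ q_3&q_2+q_3\end{pmatrix}.$$
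Its diagonal entries are positive because $q$ is strictly decreasing. Its determinant is $q_1q_2+q_1q_3+q_2q_3$.

Let $e_2,e_3$ be the elementary symmetric functions of the $\theta_j$. Then $\sum\theta_j^2=1-2e_2$ and $\sum\theta_j^3=1-3e_2+3e_3$. Multiplying the determinant by $\prod_j\theta_j(1-\theta_j)$ gives
$$\sum_{\text{cyclic}}(2\theta_3-1+4\theta_1\theta_2)\,\theta_3(1-\theta_3)=\sum_j\left(3\theta_j^2-2\theta_j^3-\theta_j\right)+8e_3=2e_3>0 .$$
The form is positive definite, which proves Eq. 10.

**Induction step.** Write $W=a+b$, where $a$ is one layer and $b$ is the sum of the others. Apply Lemma 1(i) on the given region $U$. The set $\omega_a(U)$ is a region on which $g_a\ne0$. It misses the spectrum of $a$, because $E_aG$ is bounded. The same holds for $b$. By the induction hypothesis, Eq. 7 holds for $a$ and $b$ on these regions.

Under composition with a holomorphic function $\omega$, both sides of Eq. 7 are multiplied by $|\omega'|^2$. Put $d_a=\partial(\psi_a\circ\omega_a)$ and $d_b=\partial(\psi_b\circ\omega_b)$. Since $g_a\circ\omega_a=g_b\circ\omega_b=g$, Eq. 6 gives
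$$\partial\bar\partial(\psi\,\mathrm{Re}\,g)\ge|g|^2\left[q(\theta_a)|d_a|^2+q(\theta_b)|d_b|^2\right].$$
Here $\theta_a+\theta_b=\theta<1$ and $d_a+d_b=\partial\psi$. Eq. 10 completes the proof. ∎

## Appendix C: The rightmost eigenvalue of a finite network

We first show that, for free superpositions, $L^2$ control of the resolvent excludes spectrum.

Suppose that $\|(z-X)^{-1}\|_2\le M$ on an open set. Then $G$ is holomorphic there as an $L^2$-valued function. Indeed, the resolvent identity gives $G(w)\to G(z)$ in $L^1$ as $w\to z$, and hence weakly in $L^2$. For bounded $B$, the function $\varphi(BG(z))$ therefore has complex derivative $-\varphi(BG(z)^2)$. Bounded operators are dense in $L^2$, so the uniform bound gives weak, and thus strong, holomorphy.

**Lemma 3.** *Let $X$ be a free superposition. If $\|(z-X)^{-1}\|_2\le M$ and $g_X\ne0$ on a region $U$, then $U$ misses the spectrum of $X$.*

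*Proof.* For a normal layer, integrate $\int|z-\lambda|^{-2}d\mu(\lambda)\le M^2$ over $z$ in an open disc inside $U$. The integral over $z$ is infinite for every $\lambda$ in the disc, so $\mu$ gives the disc no mass. For an R-diagonal layer, $U$ cannot meet the circle $|z|=\rho$, and so lies outside it.

For $X=a+b$, apply Lemma 1(i). Conditional expectations contract $L^2$, so $a$ and $b$ satisfy the hypothesis on $\omega_a(U)$ and $\omega_b(U)$. By induction, these regions miss their spectra. Since $\theta_a+\theta_b=\theta<1$, Lemma 1(ii) applies. ∎

*Proof of Theorem 2.* Let $X$ be the limit of $X_N$. Almost surely, $W_N$ has bounded norm and converges in moments to $W=X+\delta c$, with $c$ circular and free from the layers of $X$. This is again a free superposition. We use two known results.

- The empirical eigenvalue distribution of $W_N$ converges almost surely to $\mu_W$. This is [19, Theorem 6] for complex $Z_N$, and [20, Theorem 1.17] transfers it to real $Z_N$.
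- The measure $\mu_W$ has a strictly positive density on the open set $\{z:\|(z-X)^{-1}\|_2>1/\delta\}$, where the norm may be infinite [21]; see also [11, Section 5].

Let $r_0$ be the largest real part in the support of $\mu_W$. The first result gives $r\ge r_0$ almost surely. The second gives $F_X\le\delta^{-2}$ on $\Omega_0=\{\mathrm{Re}\,z>r_0\}$, so $g_X$ is holomorphic there.

Since $\varphi(W^k)=\varphi(X^k)$ for all $k$, the function $g_X$ equals the Cauchy transform of $\mu_W$ near infinity, and hence throughout $\Omega_0$. In particular $\mathrm{Re}\,g_X>0$ on $\Omega_0$. Lemma 3 now gives $R'(X)\le r_0$.

The function $F_X$ is subharmonic and non-constant on $\Omega_0$, so in fact $F_X<\delta^{-2}$ there. The operator $\delta cG_X$ is R-diagonal, with spectral radius $\delta\sqrt{F_X}<1$ [10]. Thus $z-W=(1-\delta cG_X)(z-X)$ is invertible on $\Omega_0$, and $R'(W)\le r_0$.

If $r<1$, Theorem 1 shows that both $A(W)$ and $A(X)$ are at most $r/(1-r)$. Bounded norms and convergence in moments give $A_t(W_N)\to A_t(W)\le A(W)$ for every finite $t$, and likewise for $X_N$.

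Finally, suppose that $W_N$ converges strongly. Since $R'(W)<1$, there is a time $t_0$ with $\|e^{t_0(W-1)}\|<1/2$. The same inequality holds for $W_N$ when $N$ is large. The integrand in Eq. 1 then decays exponentially, uniformly in large $N$, and $A(W_N)\to A(W)$. The argument for $X_N$ is identical. ∎
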